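\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Optimal Convergence Rates for an Accelerated Proximal Gradient Method That Never Goes Uphill}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone accelerated methods keep the function values nonincreasing by discarding the steps that go uphill. We show that acceleration is possible without taking such steps at all. For convex composite problems, we construct a proximal gradient method whose objective does not increase from one gradient evaluation to the next. If the smooth part has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, the error after $n$ gradient evaluations is $\mathcal{O}\left((LR^2+MR^3)/n^2\right)$, where $R$ is the initial distance to the solution set. The method evaluates neither the smooth function nor its Hessian. More generally, if the Hessian has modulus of continuity $\omega\le L$, the error is $\mathcal{O}\left(LR^2/n^2+R^2\omega(R/n)/n\right)$, and we prove that this order is optimal among deterministic first-order methods that never go uphill. Hence such methods can guarantee Nesterov's rate if and only if the modulus is Lipschitz. Under quadratic growth with an unknown constant $\mu$, a restarted version is again optimal for every modulus. Its linear rate is $\mathcal{O}\left((1+\rho)^{-n}\right)$ with $\rho$ of order $\sqrt{\mu/L}$ whenever $\omega(r)\to0$ as $r\to0$.
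\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{Prob}
\min_{x\in H} F(x)=f(x)+g(x)
\end{equation}
on a real Hilbert space $H$. Here $f$ is a convex function with $L$-Lipschitz gradient, $g$ is a proper lower-semicontinuous convex function, and $F$ attains its minimum $F^*$.

The proximal gradient method lowers $F$ at every step and converges at the rate $\cO(1/k)$. Nesterov's method \cite{Nesterov_1983} and FISTA \cite{Beck_2009} reach $\cO(1/k^2)$, but their function values oscillate. The usual remedy, due to Beck and Teboulle \cite{Beck_2009_Monotone}, is to filter the iterates:
\begin{equation}\label{MAPM}\tag{M-APM}
z_k=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\qquad
y_{k+1}\in\argmin_{y\in\{y_k,z_k\}}F(y),
\end{equation}
with $x_{k+1}$ obtained by extrapolation. Wang and Peypouquet \cite{Wang_2025} add a correction term to this extrapolation. They obtain the rate $\cO(1/k^2)$ for convex $f$. For $\mu$-strongly convex $f$, with $\mu$ unknown, they obtain the rate $\cO\left(k^{-2}(1+\rho)^{-k}\right)$ with $\rho\sim\frac{\mu}{3L}$.

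The filter does not remove the uphill steps. The method still evaluates $\nabla f$ at $x_k$ and $f$ at $z_k$, and both points may be worse than $y_k$. Other approaches share this feature. The restart tests of \cite{Boyd_2014,Candes_2015} react to an overshoot after it has occurred. The adaptive methods of \cite{Alamo_2023,Aujol_2024,Kuruzov_2026} reach $\rho$ of order $\sqrt{\mu/L}$ without knowing $\mu$, but their oracle calls need not have decreasing values. Methods with line searches \cite{Drori_2020,Nesterov_2021} have monotone outer iterates, but nothing is required of the trial points of the search. Acceleration by long gradient steps \cite{Altschuler_2025} gives up descent deliberately.

This raises the question of whether a method can be accelerated and truly monotone. Call a point a \emph{query} if $f$ or one of its derivatives is evaluated there, and regard $g$ as known. We say that a method with successive queries $q_0,q_1,\dots$ is a \emph{descent method} for a class of problems if, on every problem of the class,
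\begin{equation}\label{E: descent}
F(q_0)\ge F(q_1)\ge F(q_2)\ge\cdots.
\end{equation}
A descent method has no rejected steps and never leaves the initial sublevel set. This matters when each query has to be implemented on a running system, or when $f$ is well behaved only on that set. The proximal gradient method is a descent method. So is the cubically regularized Newton method \cite{Nesterov_2006}, which has rate $\cO(1/k^2)$ but needs a Hessian at each step. We are not aware of an earlier first-order descent method with rate $\cO(1/k^2)$ beyond the case of quadratic $f$.

The answer depends on the modulus of continuity $\omega$ of $\nabla^2f$, although our method never computes a Hessian. To describe the method, set
$$\Gamma(v,z):=\langle\nabla f(v),v-z\rangle+g(v)-g(z)$$
for $v,z\in\dom g$. For $K\ge0$, define the damped step $T_K(v,z):=v+\theta(z-v)$, where $\theta$ is the smallest minimizer over $[0,1]$ of
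\begin{equation}\label{E: model}
m(t)=-t\,\Gamma(v,z)+\frac K2t^2\|z-v\|^2.
\end{equation}
Let $s=\frac1{4L}$ and $\alpha_k=\frac4{k+12}$. Given $\bar x\in\dom g$, put $\xi_0=\bar x$, $\lambda_0=L$ and $y_0=\prox_{g/L}\left(\bar x-\frac1L\nabla f(\bar x)\right)$. The descent accelerated proximal method is
\begin{equation}\label{DAPM}\tag{D-APM}
\left\{
\begin{aligned}
x_k&=y_k+\tfrac32\alpha_k(\xi_k-y_k),\\
z_k&=\prox_{sg}\left(x_k-s\nabla f(y_k)\right),\\
p_k&=T_L(y_k,z_k),\\
y_{k+1}&=T_{K_k}(p_k,z_k),\\
\lambda_{k+1}&=(1-\alpha_k)\lambda_k+9L\alpha_k^3+16\alpha_k^2\,\omega\left(2\|x_k-y_k\|\right),\\
\xi_{k+1}&=\bar x+\lambda_{k+1}^{-1}\left[(1-\alpha_k)\lambda_k(\xi_k-\bar x)-\alpha_kG_k\right],
\end{aligned}
\right.
\end{equation}
where
\begin{equation}\label{E: K_G}
\begin{aligned}
K_k&=\frac{\langle\nabla f(p_k)-\nabla f(y_k),p_k-y_k\rangle}{\|p_k-y_k\|^2}+\omega\left(\|z_k-y_k\|\right),\\
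G_k&=\frac{x_k-z_k}{s}+\nabla f(y_{k+1})-\nabla f(y_k),
\end{aligned}
\end{equation}
and $K_k=L$ if $p_k=y_k$. The queries are $q_0=\bar x$, $q_{2k+1}=y_k$ and $q_{2k+2}=p_k$. Each iteration uses two gradients, one proximal step and values of $g$.

Thus the choice between $y_k$ and $z_k$ in \eqref{MAPM} is replaced by two moves along the segment $[y_k,z_k]$. The first is safe because $f$ is $L$-smooth, and it measures the curvature along the segment. The second uses that measurement to go as far as descent can be certified. The momentum step has length $\cO(R/k)$, where $R=\dist(\bar x,\argmin F)$. With an $M$-Lipschitz Hessian, this caution therefore costs $\cO(MR^3/k^3)$ per iteration, which is the loss that a method of rate $\cO(1/k^2)$ can absorb.

The main results are listed below, and Table \ref{Tab} compares them with earlier rates.

\begin{itemize}
\item The algorithm \eqref{DAPM} is a descent method. Without knowing $R$ or the horizon, it satisfies
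\begin{equation}\label{E: main}
F(q_n)-F^*=\cO\left(\frac{LR^2}{n^2}+\frac{R^2}{n}\,\omega\Big(\frac Rn\Big)\right)
\end{equation}
with a universal constant (Theorem \ref{Thm: convex}). For an $M$-Lipschitz Hessian, this is $\cO\left((LR^2+MR^3)/n^2\right)$.

\item Under strong convexity, or just quadratic growth, a restarted version remains a descent method and does not use $\mu$ (Theorem \ref{Thm: SC}). For an $M$-Lipschitz Hessian, it reduces the initial gap $\Delta$ to $\varepsilon\Delta$, for $\varepsilon\le\frac14$, within
$$\cO\left(\sqrt{L/\mu}\,\log(1/\varepsilon)+M^{1/2}\Delta^{1/4}\mu^{-3/4}\right)$$
queries. The cost of never going uphill is thus an additive term independent of $\varepsilon$.

\item For every modulus $\omega$, both theorems are optimal up to universal constants among deterministic first-order descent methods (Theorems \ref{Thm: lower} and \ref{Thm: lower_SC}). In particular, a descent method can guarantee $\cO(1/n^2)$ if and only if $\omega(r)=\cO(r)$.
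\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Orders of convergence after $n$ queries. No method in the table uses $\mu$. The last row assumes an $M$-Lipschitz Hessian, and its $\rho$ refers to the restarted version.}
\label{Tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Guarantees \eqref{E: descent} & Convex rate & Constant $\rho$ & Reference\\
\midrule
Proximal gradient & yes & $LR^2/n$ & $\mu/L$ & classical\\
\eqref{MAPM} & no & $LR^2/n^2$ & $\mu/L$ & \cite{Beck_2009_Monotone,Wang_2025}\\
FISTA, restarted FISTA & no & $LR^2/n^2$ & $\sqrt{\mu/L}$ & \cite{Beck_2009,Alamo_2023,Aujol_2024}\\
\eqref{DAPM}, this paper & yes & $(LR^2+MR^3)/n^2$ & $\sqrt{\mu/L}$ & Corollaries \ref{Cor: Lip}, \ref{Cor: SC}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The map $T_K$ is the short step rule of the conditional gradient method \cite{Levitin_1966}. That a search along a segment can replace a fixed extrapolation is known from \cite{Drori_2020,Nesterov_2021} and goes back to Nemirovski. Gradients are evaluated at feasible points, with the momentum placed inside the proximal step, as in the backward forward method of \cite{Taylor_2017,Wang_2026}. The update of $\xi_k$ is an estimate sequence \cite{Nesterov_2004} with the growing regularization of dual averaging \cite{Nesterov_2009}, and the induction that bounds the iterates resembles that of \cite{Ivgi_2023}. Lipschitz Hessians were used to speed up gradient-only methods for nonconvex problems in \cite{Carmon_2017}.

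Section \ref{Sec: energy} establishes the descent property and an energy inequality. Sections \ref{Sec: convex} and \ref{Sec: SC} derive the rates in the convex and strongly convex cases, and Section \ref{Sec: lower} proves that they are optimal. Section \ref{Sec: extension} treats an unknown constant $M$, and Section \ref{Sec: conclusions} contains final remarks.

\section{Energy estimations}\label{Sec: energy}

We first analyze the damped steps. We then derive a perturbed form of the proximal gradient inequality and apply it to an energy sequence.

\subsection{Preliminaries}

Fix $L>0$. A \emph{modulus} is a nondecreasing concave function $\omega:[0,\infty)\to[0,L]$. Every modulus satisfies
\begin{equation}\label{E: omega}
\omega(ar)\le a\,\omega(r)\qquad\text{for } a\ge1,\ r\ge0.
\end{equation}
The upper bounds require regularity only on the initial sublevel set.

\begin{hypothesis}\label{Hypo}
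The function $f:H\to\R$ is convex and of class $C^2$, the function $g:H\to\R\cup\{\infty\}$ is proper, convex and lower-semicontinuous, and $F=f+g$ has a minimizer. The starting point $\bar x$ belongs to $\dom g$. For a modulus $\omega$ and all $u,v$ in $S:=\{x:F(x)\le F(\bar x)\}$,
\begin{equation}\label{E: regularity}
\|\nabla^2f(u)\|\le L,\qquad\|\nabla^2f(u)-\nabla^2f(v)\|\le\omega(\|u-v\|).
\end{equation}
\end{hypothesis}

\begin{remark}
The Hessians lie between $0$ and $LI$, so the restriction $\omega\le L$ loses nothing, and $\omega\equiv L$ is always admissible. An $M$-Lipschitz Hessian corresponds to $\omega(r)=\min\{Mr,L\}$. This case includes least squares (with $M=0$), logistic regression, and every problem with $f\in C^3$ and $S$ compact.
\end{remark}

Write
$$\ell_v(u):=f(v)+\langle\nabla f(v),u-v\rangle+g(u).$$
Then $\ell_v\le F$ and $\Gamma(v,z)=F(v)-\ell_v(z)$.

\begin{lemma}\label{Lem: damped}
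Assume Hypothesis \ref{Hypo}. Let $v\in S$, $z\in\dom g$ and $d=z-v$. Suppose that $K,\epsilon\ge0$ satisfy
$$(K-\epsilon)\|d\|^2\le\langle\nabla^2f(u)d,d\rangle\le K\|d\|^2\qquad\text{for all }u\in[v,z]\cap S.$$
Then $v^+=T_K(v,z)$ satisfies
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F(v^+)\le\min\left\{F(v),\ \ell_v(z)+\frac K2\|d\|^2\right\}$;
\item $\|\nabla f(v^+)-\nabla f(v)\|^2\le2L\left(F(v)-F(v^+)\right)$;
\item $\Gamma(v^+,z)\le\frac\epsilon4\|d\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Gamma(v,z)\le0$, then $v^+=v$ and the three claims are immediate. Suppose that $\Gamma(v,z)>0$, and let $m$ and $\theta$ be as in \eqref{E: model}. Then
\begin{equation}\label{E: theta}
\theta>0,\qquad m'<0\ \text{ on }[0,\theta),\qquad m'(\theta)\le0,\qquad(1-\theta)m'(\theta)=0.
\end{equation}
Define $\phi(t)=f(v+td)+(1-t)g(v)+tg(z)$ for $t\in[0,1]$. By convexity of $g$, we have $F(v+td)\le\phi(t)$. Moreover, $\phi(0)=F(v)$ and $\phi'(0)=m'(0)$.

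Since $S$ is closed and convex, the set of $t\in[0,1]$ with $v+td\in S$ is an interval $[0,b]$. Integrating the curvature bounds gives
\begin{equation}\label{E: phi}
m'(t)-\epsilon t\|d\|^2\le\phi'(t)\le m'(t)\qquad\text{for }t\in[0,b].
\end{equation}
If $b<\theta$, then $\phi(b)\le F(v)$ and $\phi'(b)<0$. This would give $v+td\in S$ for some $t>b$, which is impossible. Hence $\theta\le b$, and
$$F(v^+)\le\phi(\theta)\le F(v)+m(\theta).$$
Claim (i) follows from $m(\theta)\le\min\{m(0),m(1)\}$.

The inequality $m'(\theta)\le0$ implies $m(\theta)\le-\frac K2\|v^+-v\|^2$. Let $A$ be the average of $\nabla^2f$ over $[v,v^+]\subset S$. Since $0\preceq A\preceq LI$,
$$\|\nabla f(v^+)-\nabla f(v)\|^2=\|A(v^+-v)\|^2\le L\langle A(v^+-v),v^+-v\rangle\le LK\|v^+-v\|^2.$$
This proves (ii).

Finally, expanding the definitions gives $\ell_{v^+}(z)=\phi(\theta)+(1-\theta)\phi'(\theta)$. By \eqref{E: theta} and \eqref{E: phi},
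$$\Gamma(v^+,z)\le-(1-\theta)\phi'(\theta)\le\epsilon\theta(1-\theta)\|d\|^2,$$
which yields (iii).
\end{proof}

The next result shows that \eqref{DAPM} is a descent method.

\begin{lemma}\label{Lem: descent}
Assume Hypothesis \ref{Hypo}, and consider \eqref{DAPM}. Then $F(y_0)\le F(\bar x)$ and
\begin{equation}\label{E: initial}
F(y_0)+\frac L2\|y_0-u\|^2\le F(u)+\frac L2\|\bar x-u\|^2\qquad\text{for all }u\in H.
\end{equation}
For every $k\ge0$, we have $y_{k+1}\in[y_k,z_k]$ and, with $d_k=\|z_k-y_k\|$,
\begin{gather}
F(y_{k+1})\le F(p_k)\le\min\left\{F(y_k),\ \ell_{y_k}(z_k)+\tfrac L2d_k^2\right\},\label{E: P1}\\
\|\nabla f(y_{k+1})-\nabla f(y_k)\|^2\le4L\left(F(y_k)-F(y_{k+1})\right),\label{E: P2}\\
\Gamma(y_{k+1},z_k)\le\tfrac12\,\omega(d_k)\,d_k^2.\label{E: P3}
\end{gather}
\end{lemma}

\begin{proof}
The point $y_0$ minimizes the $L$-strongly convex function $\ell_{\bar x}+\frac L2\|\cdot-\bar x\|^2$, so
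$$\ell_{\bar x}(y_0)+\frac L2\|y_0-\bar x\|^2+\frac L2\|y_0-u\|^2\le F(u)+\frac L2\|\bar x-u\|^2.$$
Taking $u=\bar x$ gives $\Gamma(\bar x,y_0)\ge L\|y_0-\bar x\|^2$, whence $T_L(\bar x,y_0)=y_0$. Lemma \ref{Lem: damped}(i), with $K=\epsilon=L$, now gives both claims about $y_0$.

Suppose inductively that $y_k\in S$. Lemma \ref{Lem: damped} applies to the step from $y_k$ to $p_k$ with $K=\epsilon=L$. If $p_k=y_k$, then $\Gamma(y_k,z_k)\le0$ and $y_{k+1}=y_k$, so \eqref{E: P1}--\eqref{E: P3} hold.

Otherwise, let $e=(z_k-y_k)/d_k$. The quotient in the definition of $K_k$ is the average of $\langle\nabla^2f(\cdot)e,e\rangle$ over $[y_k,p_k]\subset S$. By \eqref{E: regularity}, it differs from $\langle\nabla^2f(u)e,e\rangle$ by at most $\omega(d_k)$ for every $u\in[p_k,z_k]\cap S$. Hence Lemma \ref{Lem: damped} applies to the step from $p_k$ to $y_{k+1}$ with $K=K_k$ and $\epsilon=2\omega(d_k)$. Part (i) for the two steps gives \eqref{E: P1}, and thus $y_{k+1}\in S$. Part (ii) for the two steps gives \eqref{E: P2}, since $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Part (iii) for the second step gives \eqref{E: P3}.
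\end{proof}

The vector $G_k$ takes the role of the gradient mapping at $x_k$, although $x_k$ is never queried. From now on, we write
$$\omega_k:=\omega\left(2\|x_k-y_k\|\right),\qquad\nu_k:=9L\alpha_k^3+16\alpha_k^2\omega_k,\qquad\tau_k:=\tfrac32\alpha_k\le\tfrac12.$$

\begin{proposition}\label{Prop: key}
Assume Hypothesis \ref{Hypo}, and consider \eqref{DAPM}. For all $k\ge0$ and $u\in H$,
\begin{equation}\label{E: key}
\begin{aligned}
F(y_{k+1})\le{}&F(u)+\langle G_k,x_k-u\rangle-\frac1{8L}\|G_k\|^2\\
&+\frac12\left(F(y_k)-F(y_{k+1})\right)+\frac23\,\omega_k\|x_k-y_k\|^2.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The definition of $z_k$ gives $\frac1s(x_k-z_k)-\nabla f(y_k)\in\partial g(z_k)$. Therefore $G_k\in\partial\ell_{y_{k+1}}(z_k)$, and
\begin{equation}\label{E: sub}
F(u)\ge\ell_{y_{k+1}}(u)\ge F(y_{k+1})-\Gamma(y_{k+1},z_k)+\langle G_k,u-x_k\rangle+\langle G_k,x_k-z_k\rangle.
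\end{equation}
Let $a=\|x_k-y_k\|$ and $b=\|x_k-z_k\|$. By \eqref{E: K_G}, $s=\frac1{4L}$ and \eqref{E: P2},
\begin{align*}
\langle G_k,x_k-z_k\rangle&=\frac1{8L}\|G_k\|^2+2Lb^2-\frac1{8L}\|\nabla f(y_{k+1})-\nabla f(y_k)\|^2\\
&\ge\frac1{8L}\|G_k\|^2+2Lb^2-\frac12\left(F(y_k)-F(y_{k+1})\right).
\end{align*}
In view of \eqref{E: sub} and \eqref{E: P3}, it remains to show that
$$\tfrac12\,\omega(d_k)\,d_k^2\le2Lb^2+\tfrac23\,\omega_ka^2.$$
Note that $d_k\le a+b$. If $b\ge a$, the left-hand side is at most $\frac L2(2b)^2$. If $b<a$, then $\omega(d_k)\le\omega_k\le L$, and we use $\frac12(a+b)^2\le\frac23a^2+2b^2$.
\end{proof}

\subsection{Energy decrease}

For $u\in\dom g$, define
\begin{equation}\label{E: energy}
E_k=E_k(u):=F(y_k)-F(u)+\frac{\lambda_k}2\|\xi_k-u\|^2.
\end{equation}
We do not require $u$ to be a minimizer, because other points are needed in Section \ref{Sec: SC}.

\begin{proposition}\label{Prop: energy}
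Assume Hypothesis \ref{Hypo}, and consider \eqref{DAPM}. For all $k\ge0$ and $u\in\dom g$,
$$E_{k+1}\le(1-\alpha_k)E_k+\nu_k\left(\frac12\|\bar x-u\|^2+\frac1{16}\|\xi_k-y_k\|^2\right).$$
\end{proposition}

\begin{proof}
Add \eqref{E: key} at $y_k$, with weight $1-\tau_k$, to \eqref{E: key} at $u$, with weight $\tau_k$. We have $x_k-(1-\tau_k)y_k-\tau_ku=\tau_k(\xi_k-u)$ and $x_k-y_k=\tau_k(\xi_k-y_k)$. After collecting the terms in $F(y_{k+1})$ and multiplying by $\frac23$, we obtain
\begin{equation}\label{E: values}
\begin{aligned}
F(y_{k+1})-F(u)\le{}&(1-\alpha_k)\left(F(y_k)-F(u)\right)+\alpha_k\langle G_k,\xi_k-u\rangle\\
&-\frac1{12L}\|G_k\|^2+\alpha_k^2\omega_k\|\xi_k-y_k\|^2.
\end{aligned}
\end{equation}

Next, $\lambda_k\ge9L\alpha_k^2$ for all $k$. Indeed, equality holds for $k=0$, and the inequality at $k$ gives $\lambda_{k+1}\ge9L\alpha_k^2\ge9L\alpha_{k+1}^2$. Since $\alpha_k\le\frac13$, it follows that $(1-\alpha_k)\lambda_k\ge6L\alpha_k^2$. The quadratic function
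$$Q(v)=\frac{(1-\alpha_k)\lambda_k}2\|v-\xi_k\|^2+\alpha_k\langle G_k,v-\xi_k\rangle+\frac{\nu_k}2\|v-\bar x\|^2$$
has Hessian $\lambda_{k+1}I$ and minimizer $\xi_{k+1}$. Minimizing its first two terms shows that
$$Q(\xi_{k+1})\ge-\frac{\alpha_k^2\|G_k\|^2}{2(1-\alpha_k)\lambda_k}\ge-\frac1{12L}\|G_k\|^2.$$
Consequently,
$$\frac{\lambda_{k+1}}2\|\xi_{k+1}-u\|^2=Q(u)-Q(\xi_{k+1})\le Q(u)+\frac1{12L}\|G_k\|^2.$$
Adding this to \eqref{E: values} cancels all terms containing $G_k$. The result follows from $\alpha_k^2\omega_k\le\nu_k/16$.
\end{proof}

To control the term $\|\xi_k-y_k\|^2$, we use the following bound.

\begin{lemma}\label{Lem: distance}
Assume Hypothesis \ref{Hypo}, and consider \eqref{DAPM}. If $F(u)\le F(y_{k+1})$, then
$$\|y_{k+1}-u\|\le\max\left\{\|y_k-u\|,\|\xi_k-u\|\right\}.$$
\end{lemma}

\begin{proof}
Denote the maximum by $D$. The point $z_k$ minimizes the $4L$-strongly convex function
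$$P(v)=\ell_{y_k}(v)+2L(1-\tau_k)\|v-y_k\|^2+2L\tau_k\|v-\xi_k\|^2,$$
which differs from $\ell_{y_k}+\frac1{2s}\|\cdot-x_k\|^2$ by a constant. Hence
$$P(z_k)+2L\|z_k-u\|^2\le P(u)\le F(u)+2LD^2.$$
By $\tau_k\le\frac12$ and \eqref{E: P1}, we have $P(z_k)\ge\ell_{y_k}(z_k)+Ld_k^2\ge F(y_{k+1})\ge F(u)$. Thus $\|z_k-u\|\le D$, and the claim follows because $y_{k+1}\in[y_k,z_k]$.
\end{proof}

\section{Convergence analysis I: the convex case}\label{Sec: convex}

For real $n>0$ and $r\ge0$, set
$$\Psi(n,r):=\frac L{n^2}+\frac1n\,\omega\Big(\frac rn\Big).$$
This function is nondecreasing in $r$, and it is continuous and strictly decreasing in $n$. By \eqref{E: omega},
\begin{equation}\label{E: Psi}
a^{-2}\,\Psi(n,r)\le\Psi(an,r)\le a^{-1}\,\Psi(n,r)\qquad\text{for }a\ge1.
\end{equation}
We put $C_0=128\cdot34=4352$. We have not tried to optimize the numerical constants.

\begin{theorem}\label{Thm: convex}
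Assume Hypothesis \ref{Hypo}, and let $R=\dist(\bar x,\argmin F)$. The queries of \eqref{DAPM} satisfy \eqref{E: descent}. For every $k\ge0$,
\begin{equation}\label{E: aposteriori}
F(y_k)\le F(u)+\lambda_k\|\bar x-u\|^2\qquad\text{for all }u\in H,
\end{equation}
and
\begin{equation}\label{E: lambda}
\lambda_k\le\frac{288L}{(k+12)^2}+\frac{128}{k+12}\,\omega\Big(\frac{34R}{k+12}\Big)\le C_0\Psi(k+12,R).
\end{equation}
In particular, $F(q_n)-F^*\le4C_0R^2\,\Psi(n,R)$ for every $n\ge1$.
\end{theorem}

\begin{proof}
The descent property is part of Lemma \ref{Lem: descent}.

To prove \eqref{E: aposteriori}, fix $k$ and $u$, and let $r=\|\bar x-u\|$. We may assume that $F(u)\le F(y_k)$, so that $F(u)\le F(y_i)$ for all $i\le k$. We claim that
\begin{equation}\label{E: induction}
E_i\le\lambda_ir^2\qquad\text{and}\qquad\|y_i-u\|^2\le2r^2\qquad\text{for }0\le i\le k.
\end{equation}
For $i=0$, this follows from \eqref{E: initial}, $\xi_0=\bar x$ and $\lambda_0=L$. Suppose that it holds for some $i<k$. Since $F(y_i)\ge F(u)$, the first inequality gives $\|\xi_i-u\|^2\le2r^2$. Hence
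\begin{equation}\label{E: xi_y}
\|\xi_i-y_i\|^2\le8r^2.
\end{equation}
Proposition \ref{Prop: energy} then yields
$$E_{i+1}\le(1-\alpha_i)\lambda_ir^2+\nu_ir^2=\lambda_{i+1}r^2,$$
and Lemma \ref{Lem: distance} yields $\|y_{i+1}-u\|^2\le2r^2$. This proves \eqref{E: induction}, and therefore \eqref{E: aposteriori}.

Now let $u$ be the minimizer nearest to $\bar x$. Then \eqref{E: xi_y} holds for all $i$, with $r=R$. Writing $t=k+12$, we get
$$2\|x_k-y_k\|=\frac{12}t\|\xi_k-y_k\|\le\frac{34R}t.$$
Define $\Lambda(t)=288L+128\,t\,\omega(34R/t)$. This function is nondecreasing by \eqref{E: omega}, and $\nu_k\le2\Lambda(t)/t^3$. We have $\lambda_0\le\Lambda(12)/12^2$. If $\lambda_k\le\Lambda(t)/t^2$, then
$$\lambda_{k+1}\le\Big(1-\frac4t\Big)\frac{\Lambda(t)}{t^2}+\frac{2\Lambda(t)}{t^3}=\frac{(t-2)\Lambda(t)}{t^3}\le\frac{\Lambda(t+1)}{(t+1)^2}.$$
This proves the first inequality in \eqref{E: lambda}, and the second follows from \eqref{E: omega}.

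Finally, given $n\ge1$, take $k=\lfloor(n-1)/2\rfloor$. Then $F(q_n)\le F(y_k)$ and $k+12\ge n/2$, so \eqref{E: Psi} gives the last assertion.
\end{proof}

\begin{corollary}\label{Cor: Lip}
Assume Hypothesis \ref{Hypo} with $\omega(r)=\min\{Mr,L\}$. Then \eqref{DAPM} never increases $F$ from one query to the next, and
$$F(y_k)-F^*\le\frac{288LR^2+C_0MR^3}{(k+12)^2}\qquad\text{for every }k\ge0.$$
\end{corollary}

\begin{remark}
For a Lipschitz Hessian, the last term of \eqref{E: key} is $\cO(1/k^3)$. The usual energy gives iteration $k$ a weight of order $k^2$, so summing these bounds would produce a logarithm. The choice $\alpha_k\sim4/k$ corresponds to weights of order $k^4$ and avoids this loss. The regularization $\nu_k$, centered at $\bar x$, keeps $\xi_k$ bounded without any knowledge of $R$.
\end{remark}

\section{Convergence analysis II: the strongly convex case}\label{Sec: SC}

We now assume that, for some $\mu\in(0,L]$,
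\begin{equation}\label{E: QG}
F(x)-F^*\ge\frac\mu2\dist(x,\argmin F)^2\qquad\text{for all }x\in S.
\end{equation}
This quadratic growth condition holds, in particular, when $f$ is $\mu$-strongly convex.

The coefficient $\lambda_k$ in \eqref{E: aposteriori} is computed by the algorithm, so it can serve as a stopping criterion. A \emph{run with tolerance $\delta$} starts \eqref{DAPM} from the current point and returns $y_k$ for the first $k$ such that $\lambda_k\le\delta$. Each run is finite by \eqref{E: lambda}. Hypothesis \ref{Hypo} remains valid at the returned point, because the sublevel set can only shrink. The \emph{restarted method} is as follows.
\begin{quote}
Start with $\delta=L$, and perform successive runs, each from the point returned by the previous one. Whenever the last two runs had the same tolerance and decreased $F$ by $D$ and then $D'$, with $D'>D/4$, halve $\delta$.
\end{quote}
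Comparing successive decreases is an idea of \cite{Alamo_2023}; see also \cite{Aujol_2024}. Here the test adjusts a tolerance instead of a run length. This lets the runs become shorter as the iterates approach the solution set.

For $r\ge0$, let $N(r)$ be the unique positive number such that
$$\Psi\left(N(r),r\right)=\mu.$$
The function $N$ is nondecreasing, and $N(r)\ge\sqrt{L/\mu}$.

\begin{theorem}\label{Thm: SC}
Assume Hypothesis \ref{Hypo} and \eqref{E: QG}. Let $\Delta=F(\bar x)-F^*>0$ and $R_j=2^{-j}\sqrt{2\Delta/\mu}$. The queries of the restarted method satisfy \eqref{E: descent}. There is a universal constant $C$ such that, for every integer $J\ge1$,
$$F(q_n)-F^*\le4^{-J}\Delta\qquad\text{whenever}\qquad n\ge C\sum_{j=0}^{J-1}N(R_j).$$
\end{theorem}

\begin{proof}
Each run starts at the last query of the previous one, so \eqref{E: descent} holds.

\emph{Step 1: progress of a run.} Consider a run with tolerance $\delta$ that starts at $x$ with gap $\eta=F(x)-F^*$ and ends with gap $\eta'$. Let $x^*$ be the minimizer nearest to $x$. Using \eqref{E: aposteriori} with $u=x+t(x^*-x)$, together with convexity and \eqref{E: QG}, we obtain
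\begin{equation}\label{E: run}
\eta'\le\Big(1-t+\frac{2\delta}\mu t^2\Big)\eta\qquad\text{for all }t\in[0,1].
\end{equation}
If $\delta\le\mu/10$, the choice $t=1$ gives $\eta'\le\eta/5$. The next run then decreases $F$ by at most $\eta'\le(\eta-\eta')/4$. Hence a tolerance $\delta\le\mu/10$ is never halved, and every tolerance used satisfies $\mu/20<\delta\le L$. We may therefore take $t=\mu/(20\delta)$ in \eqref{E: run}, which gives
\begin{equation}\label{E: decrease}
\eta-\eta'\ge\frac\mu{25\delta}\,\eta.
\end{equation}

\emph{Step 2: number of runs.} Say that a run has type $(\delta,j)$ if its tolerance is $\delta$ and its starting gap belongs to $(4^{-j-1}\Delta,4^{-j}\Delta]$. The runs of a given type are consecutive. Suppose that there are at least $P\ge2$ of them, and let $D_1,\dots,D_P$ be the decreases of the first $P$. The tolerance was not halved between these runs, so $D_{P-1}\le4^{-(P-2)}D_1$. Moreover, $D_1\le4^{-j}\Delta$, while \eqref{E: decrease} gives $D_{P-1}\ge\frac\mu{100\delta}4^{-j}\Delta$. Thus the number of runs of type $(\delta,j)$ is at most
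$$2+\log_4(100\,\delta/\mu).$$

\emph{Step 3: cost of a run.} By \eqref{E: QG}, a run of type $(\delta,j)$ starts within distance $R_j$ of $\argmin F$. If it stops at index $k$, it makes $2k+1$ new queries. Suppose that $k\ge1$, and set $a=(k+11)/N(R_j)$. By \eqref{E: lambda} and \eqref{E: Psi},
$$\delta<\lambda_{k-1}\le C_0\Psi(k+11,R_j)\le C_0\,\mu\max\{a^{-1},a^{-2}\}.$$
Since $\mu/\delta<20$, this implies $a\le5C_0\sqrt{\mu/\delta}$. The run therefore makes at most
$$10C_0\sqrt{\mu/\delta}\;N(R_j)$$
new queries. The same bound holds for $k=0$, because $N(R_j)\ge\sqrt{L/\mu}\ge\sqrt{\delta/\mu}$.

The gap is at most $4^{-J}\Delta$ once all runs with $j<J$ are complete. By Steps 2 and 3, their total cost is at most
$$10C_0\sum_{j=0}^{J-1}N(R_j)\sum_\delta\sqrt{\frac\mu\delta}\Big(2+\log_4\frac{100\,\delta}\mu\Big).$$
In the inner sum, $\delta/\mu$ ranges over a geometric sequence of ratio $2$ whose terms exceed $\frac1{20}$. That sum is bounded by a universal constant.
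\end{proof}

\begin{corollary}\label{Cor: SC}
Consider the setting of Theorem \ref{Thm: SC}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\omega(r)\le Mr$, the gap is at most $4^{-J}\Delta$ after
$$C\left(J\sqrt{L/\mu}+4\sqrt{MR_0/\mu}\right)$$
queries.
\item If $\omega(r)\to0$ as $r\to0$, then $F(q_n)-F^*=\cO\left((1+\rho)^{-n}\right)$ with $\rho=c\sqrt{\mu/L}$, where $c>0$ is universal.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), we have $\mu N(r)^2\le L+Mr$. Hence $N(R_j)\le\sqrt{L/\mu}+2^{-j/2}\sqrt{MR_0/\mu}$, and we sum over $j$. In case (ii), $N(R_j)\to\sqrt{L/\mu}$ as $j\to\infty$. Thus $\sum_{j<J}N(R_j)\le2J\sqrt{L/\mu}+B$ for some $B$ independent of $J$, and Theorem \ref{Thm: SC} gives the linear rate.
\end{proof}

\begin{remark}
The constant $\rho\sim\frac\mu{3L}$ of \cite{Wang_2025} holds without any assumption on the Hessian, for a method that may reject steps. Corollary \ref{Cor: SC} uses a modulus for the Hessian, and obtains the accelerated order $\sqrt{\mu/L}$ with no rejected step. The next section shows that some assumption beyond $L$-smoothness is necessary.
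\end{remark}

\section{Optimality among descent methods}\label{Sec: lower}

In this section, $g=0$ and $H\ne\{0\}$. Let $\cF(L,\omega)$ be the class of convex $C^2$ functions that have a minimizer and satisfy \eqref{E: regularity} on all of $H$. A method starts at $q_0=\bar x$ and chooses each query from the oracle's answers at the previous ones.

A first-order oracle returns the value and the gradient. We also allow any \emph{local} oracle, meaning that its answer at $q$ is the same for two functions that coincide near $q$. For example, it may return all existing derivatives. A randomized method is a descent method if \eqref{E: descent} holds almost surely for each function in the class.

The following elementary lemma says that a descent method must move slowly even on a quadratic, since the function could bend upwards just ahead. Fix a unit vector $e$ and $R>0$, and put
$$r(x)=R-\langle e,x-\bar x\rangle,\qquad f_\sigma(x)=\frac\sigma2\,r(x)^2.$$

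\begin{lemma}\label{Lem: speed}
Let $0<\sigma\le L/2$. Apply to $f_\sigma$ a descent method for $\cF(L,\omega)$, possibly randomized and with any local oracle, and write $r_i=r(q_i)$. Almost surely, whenever $r_0,\dots,r_i>0$, the step $h=r_i-r_{i+1}$ satisfies
$$h\ge0\qquad\text{and}\qquad h\,\omega(h)\le12\,\sigma r_i.$$
\end{lemma}

\begin{proof}
For $b>0$, let $W_b$ be the $C^2$ function on $\R$ that vanishes on $(-\infty,0]$ and satisfies $W_b''(t)=\frac12\omega(b)\min\{t/b,1\}$ for $t\ge0$. Then $0\le W_b''\le L/2$ and $W_b(b)=\omega(b)b^2/12$. By \eqref{E: omega} and the monotonicity of $\omega$, we also have $|W_b''(t)-W_b''(t')|\le\omega(|t-t'|)$. Therefore
$$f_{a,b}(x):=f_\sigma(x)+W_b\left(a-r(x)\right)$$
belongs to $\cF(L,\omega)$ for all $a,b>0$. For almost every random seed, \eqref{E: descent} holds simultaneously on $f_\sigma$ and on all $f_{a,b}$ with $a,b$ rational. Fix such a seed.

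Descent on $f_\sigma$ gives $r_0\ge\dots\ge r_i\ge|r_{i+1}|$, so $h\ge0$. Assume that $h>0$, and take rational numbers $a\in(0,r_i)$ and $b>0$. The functions $f_{a,b}$ and $f_\sigma$ coincide near $q_0,\dots,q_i$. Hence the method makes the same queries $q_0,\dots,q_{i+1}$ on both. Descent on $f_{a,b}$ then gives
$$W_b(a-r_{i+1})\le\frac\sigma2\left(r_i^2-r_{i+1}^2\right)\le\sigma r_ih.$$
Letting $a\to r_i$ and $b\to h$, we obtain $\omega(h)h^2/12\le\sigma r_ih$.
\end{proof}

We combine this with the classical lower bounds for quadratic functions \cite{Nemirovski_1983,Nemirovski_1992}, which hold without any descent requirement.

\begin{lemma}\label{Lem: classical}
Let $H$ be infinite-dimensional. There is a universal constant $c_0>0$ such that the following holds for every deterministic first-order method.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $n\ge1$ and $R>0$, there is a convex quadratic $f$ with $\|\nabla^2f\|\le L$ and $\dist(\bar x,\argmin f)\le R$ such that $f(q_n)-f^*\ge c_0LR^2/n^2$.
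\item For $0<\mu\le L/2$, $\Delta>0$ and $J\ge1$, there is a quadratic $f$ with $\mu I\preceq\nabla^2f\preceq LI$ and $f(\bar x)-f^*=\Delta$ such that $f(q_n)-f^*\le4^{-J}\Delta$ implies $n\ge c_0J\sqrt{L/\mu}$.
\end{enumerate}
\end{lemma}

Define the minimax error
$$\mathcal E(n,R):=\inf\ \sup\left\{f(q_n)-f^*:\ f\in\cF(L,\omega),\ \dist(\bar x,\argmin f)\le R\right\},$$
where the infimum is over deterministic first-order descent methods for $\cF(L,\omega)$. These methods may depend on $n$ and $R$.

\begin{theorem}\label{Thm: lower}
Let $\omega$ be a modulus, $n\ge1$ and $R>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a quadratic $f\in\cF(L,\omega)$ with $\dist(\bar x,\argmin f)=R$ on which every descent method for $\cF(L,\omega)$, possibly randomized and with any local oracle, almost surely satisfies
$$f(q_n)-f^*\ge\frac{R^2}{400\,n}\,\omega\Big(\frac Rn\Big).$$
\item If $H$ is infinite-dimensional, then, for a universal constant $c>0$,
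$$c\,R^2\,\Psi(n,R)\le\mathcal E(n,R)\le4C_0R^2\,\Psi(n,R).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h_0=R/(2n)$. If $\omega(h_0)=0$, then $\omega\equiv0$ and (i) is trivial. Otherwise, take $f=f_\sigma$ with $\sigma=\omega(h_0)/(25n)\le L/2$. As long as the $r_i$ are positive, Lemma \ref{Lem: speed} shows that each step $h$ satisfies
$$h\,\omega(h)\le12\,\sigma R<h_0\,\omega(h_0),$$
and so $h<h_0$. By induction, $r_i\ge R-ih_0$ for $i\le n$. Hence
$$f(q_n)-f^*\ge\frac{\sigma R^2}8=\frac{R^2\omega(h_0)}{200\,n},$$
and (i) follows from \eqref{E: omega}.

The quadratics of Lemma \ref{Lem: classical} belong to $\cF(L,\omega)$ for every $\omega$. The lower bound in (ii) is therefore a consequence of (i) and Lemma \ref{Lem: classical}(i). The upper bound is Theorem \ref{Thm: convex}.
\end{proof}

\begin{corollary}\label{Cor: threshold}
Let $H$ be infinite-dimensional and $R>0$. Then $\mathcal E(n,R)=\cO(1/n^2)$ as $n\to\infty$ if and only if $\omega(r)\le Mr$ for some $M$ and all $r>0$. If $\omega(r)=\min\{Mr^\beta,L\}$ with $M>0$ and $\beta\in[0,1]$, then $\mathcal E(n,R)$ is of exact order $n^{-(1+\beta)}$.
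\end{corollary}

\begin{proof}
By Theorem \ref{Thm: lower}(ii), $n^2\mathcal E(n,R)$ is comparable to $R^2\left(L+n\,\omega(R/n)\right)$. Both statements follow, since $\omega(r)/r$ is nonincreasing.
\end{proof}

The bound of Theorem \ref{Thm: SC} cannot be improved either, even by a method that knows $\mu$.

\begin{theorem}\label{Thm: lower_SC}
Let $H$ be infinite-dimensional, $0<\mu\le L/2$ and $\Delta>0$, let $J\ge1$ be an integer, and set $R_j=2^{-j}\sqrt{2\Delta/\mu}$. For every deterministic first-order descent method for $\cF(L,\omega)$, there is a quadratic $f\in\cF(L,\omega)$ satisfying \eqref{E: QG} and $f(\bar x)-f^*=\Delta$ such that
$$f(q_n)-f^*\le4^{-J}\Delta\qquad\text{implies}\qquad n\ge c\sum_{j=0}^{J-1}N(R_j),$$
where $c>0$ is universal.
\end{theorem}

\begin{proof}
Write $N_j=N(R_j)$, and let $I=\{j<J:N_j\ge200\sqrt{L/\mu}\}$. Since $(N_j)$ is nonincreasing, $I$ is an initial segment of the indices. The remaining indices contribute at most $200J\sqrt{L/\mu}$ to the sum. If they account for at least half of it, Lemma \ref{Lem: classical}(ii) gives the result.

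Otherwise, apply the method to $f_\mu$ with $R=R_0$. Let $j\in I$ and $h_j=R_j/N_j$. The equation $\Psi(N_j,R_j)=\mu$ gives $\omega(h_j)\ge\mu N_j/2$. By Lemma \ref{Lem: speed}, a step $h$ taken from $r_i\in(0,2R_j]$, with all earlier terms positive, satisfies
$$h\,\omega(h)\le24\,\mu R_j\le48\,h_j\,\omega(h_j).$$
Hence $h\le48h_j<R_j/2$.

By induction on $j\in I$, the sequence $(r_i)$ cannot skip the interval $(R_{j+1},R_j]$. To cross it, the sequence must have at least
$$\frac{R_j/2}{48h_j}-1=\frac{N_j}{96}-1\ge\frac{N_j}{200}$$
terms in it. At each of these terms, the gap exceeds $4^{-J}\Delta$. Therefore
$$n\ge\frac1{200}\sum_{j\in I}N_j\ge\frac1{400}\sum_{j=0}^{J-1}N_j.\qedhere$$
\end{proof}

\begin{remark}
The second half of the proof also applies to $H=\R$, where $f_\mu$ and the functions $f_{a,b}$ are $\mu$-strongly convex. Assuming strong convexity in place of \eqref{E: QG} therefore does not allow a better dimension-free bound. For $\omega\equiv L$, Theorems \ref{Thm: lower} and \ref{Thm: lower_SC} give the orders $LR^2/n$ and $JL/\mu$. Under $L$-smoothness alone, no descent method improves on the order of gradient descent.
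\end{remark}

\section{Extension to an unknown Lipschitz constant of the Hessian}\label{Sec: extension}

A descent method has to know a bound on $M$ in order to accelerate. Indeed, suppose that \eqref{E: descent} holds for all $L$-smooth convex functions with a Lipschitz Hessian. Theorem \ref{Thm: lower}(i) then applies with $M=nL/R$, and gives an error of at least $LR^2/(400n)$ on a quadratic. We now show that a finite number of rejected queries is enough to dispense with this knowledge.

Assume that values of $f$ are available. Keep an estimate $\hat M$, initially equal to some $M_0>0$, and use $\hat\omega(r)=\min\{\hat Mr,L\}$ in place of $\omega$. After computing $y_{k+1}$, test whether $F(y_{k+1})\le F(p_k)$ and whether \eqref{E: P2} and \eqref{E: P3} hold with $\hat\omega$. If the test fails, discard $y_{k+1}$, double $\hat M$, and recompute $y_{k+1}$ from $p_k$. The estimate is kept across restarts.

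\begin{theorem}\label{Thm: unknown}
Assume Hypothesis \ref{Hypo} with $\omega(r)=\min\{Mr,L\}$. Over its entire execution, the modified method discards at most $\lceil\log_2\max\{1,M/M_0\}\rceil$ queries. The remaining queries satisfy the conclusions of Theorem \ref{Thm: convex}, with $M$ replaced by $M'=\max\{M_0,2M\}$. Under \eqref{E: QG}, the same is true of the restarted method and Theorem \ref{Thm: SC}.
\end{theorem}

\begin{proof}
Once $\hat M\ge M$, the function $\hat\omega$ is a valid modulus, and the proof of Lemma \ref{Lem: descent} shows that the test is passed. This bounds the number of discarded queries and gives $\hat M\le M'$ throughout.

The computation of $y_0$ and $p_k$ does not involve the current value of $\hat M$, so \eqref{E: initial} and the second inequality in \eqref{E: P1} remain valid. The test enforces the rest of \eqref{E: P1}--\eqref{E: P3} with the current $\hat\omega$. Propositions \ref{Prop: key} and \ref{Prop: energy} and Lemma \ref{Lem: distance} use \eqref{E: regularity} only through these inequalities, so \eqref{E: aposteriori} follows as before. The proof of \eqref{E: lambda} needs only an upper bound on $\omega_k$, which is provided by $\hat\omega(r)\le\min\{M'r,L\}$. Finally, the proof of Theorem \ref{Thm: SC} uses the algorithm only through descent, \eqref{E: aposteriori} and \eqref{E: lambda}.
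\end{proof}

\section{Conclusions}\label{Sec: conclusions}

We have determined, up to universal constants, how fast a first-order method can converge if none of its oracle calls may increase the objective. For a Hessian with modulus $\omega$, the optimal error is of order $LR^2/n^2+R^2\omega(R/n)/n$, and \eqref{DAPM} attains it on composite problems. A Lipschitz Hessian is the exact threshold for Nesterov's rate. Under quadratic growth, any known modulus that vanishes at zero suffices for a linear rate with constant of order $\sqrt{\mu/L}$, without knowledge of $\mu$. Our analysis assumes exact gradients. The sharp numerical constants and the convergence of the iterates in the convex case remain open.

\end{document}
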